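# Orienting Acyclic Graphs of Gaussian Time Series with Independent Rough Mechanisms by Cross Validated Log Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matsuda, Yajima and Tong showed that the cross validated log likelihood (CVLL) selects undirected graphs of time series consistently, and left the extension to directed graphs open. The obstacle is that every ordering of the components fits every spectral density matrix exactly. We show that cross validation can still find the direction if each conditional law chooses its own bandwidths.

We consider Gaussian series of fixed dimension, generated by an acyclic system of linear filters without hidden common causes. The Fourier coefficients of the filters and of the log innovation spectra are drawn independently. Their variances decay either faster than every power or like $k^{-2s-1}$, with unknown exponents $s>1/2$, and every edge touches a function of the second kind. We derive the exact leading term of the criterion. For almost every such system, a stepwise CVLL selection recovers the whole directed graph from one sample path with probability tending to one. If the smallest exponent occurs at every edge, the ordering that minimizes the CVLL is itself asymptotically causal. The filters may be two-sided, and each component may be recorded through an unknown smooth invertible filter.

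**Key Words.** causal direction; Cholesky decomposition; consistency; cross validation; directed acyclic graph; independent mechanisms; spectral density matrix.

## 1 Introduction

Let $\mathbf X_t=(X_{t,1},\dots,X_{t,r})'$ be a stationary Gaussian time series with spectral density matrix $f(\lambda)$, and let $D$ be a directed acyclic graph on $V=\{1,\dots,r\}$. The linear causal model with graph $D$ is

$$Z_{t,a}=\sum_{b:\,b\to a}\ \sum_{k=-\infty}^{\infty}\xi_{ab}(k)Z_{t-k,b}+\varepsilon_{t,a},\qquad a\in V, \tag{1}$$

where the innovations are mutually independent stationary series with spectral densities $d_a(\lambda)$. The observed series $X_{t,a}$ is $Z_{t,a}$ passed through a recording filter with transfer function $\psi_a(\lambda)$, for example an unknown delay. Put $H_{ab}(\lambda)=\sum_k\xi_{ab}(k)e^{-\mathrm ik\lambda}$ if $b\to a$, and $H_{ab}=0$ otherwise. Then

$$f=\Psi\,T\,\mathrm{diag}(d_a)\,T^*\Psi^*,\qquad T=(\mathrm{Id}-H)^{-1},\quad \Psi=\mathrm{diag}(\psi_a). \tag{2}$$

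Matsuda, Yajima and Tong (2006) proposed the CVLL for choosing among nonparametric constraints on $f$. They proved that it selects the partial correlation graph of Dahlhaus (2000) consistently. The first problem in their closing discussion is to extend the method to directed graphs, so that it tells causes from effects.

Constraints on $f$ cannot do this in general. By the Cholesky decomposition, every positive definite $f$ has the form (2) for every ordering of the components. In particular, the graphs $1\to2$ and $2\to1$ describe the same spectra with the same number of free functions.

We show that the orderings nevertheless differ in how well they can be estimated. A function whose Fourier series has mean square $qN^{-2s}$ beyond lag $N$ costs a multiple of $(qn)^\gamma$ parameters, where $\gamma=1/(2s+1)$. This cost is concave in $q$. If the equations in (1) are chosen independently, a causal ordering keeps their irregularities apart, while a wrong ordering spreads them over several equations. By concavity, spreading costs more.

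Theorem 1 shows that a directed version of the CVLL measures this cost exactly, and Theorem 2 shows that the causal direction is strictly cheaper. Theorem 3 gives consistent selection of all edges of $D$ together with their directions. These results hold for almost every draw of the coefficients, under the independence and roughness assumptions of Section 3.

Most methods of orientation use information that (2) does not supply. Granger (1969) and Eichler (2007) use time order, which a recording delay can reverse. Hyvärinen *et al.* (2010) use non-Gaussianity, and Dallakyan (2023) uses equal innovation variances. The separation statements that Reiter *et al.* (2024) recover from $f$ are shared by Markov equivalent graphs.

The principle that mechanisms are independent, and that the causal factorization is therefore the simplest, is developed in Janzing and Schölkopf (2010). Huang *et al.* (2020) and Guo *et al.* (2023) apply it to data from many environments, a role played here by the frequencies. Dhir *et al.* (2024) apply it through Bayesian model selection with specified priors. For time series, the closest work is the spectral independence criterion of Shajarisales *et al.* (2015). Besserve *et al.* (2022) prove that it finds the direction from the exact spectra of two series related without noise, as the length of a random filter tends to infinity. Our result concerns one fixed noisy system of any dimension, estimated from data, whose filters may consist of a single lag. We know of no earlier proof that a cross validation score separates Markov equivalent Gaussian graphs.

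The estimator also has predecessors. Bach and Jordan (2004) score directed graphs by a penalized Whittle likelihood, with smoothing that varies over the graph. Dai and Guo (2004) and Rosen and Stoffer (2007) smooth Cholesky components separately. Such estimators depend on the ordering of the components, and it is this dependence that we use.

Section 2 defines the criterion and Section 3 gives its asymptotic properties. Section 4 contains examples, and Section 5 treats graph selection. Proofs and lemmas are in the Appendix.

## 2 The directed CVLL criterion

We write $A'$ for the transpose, $A^*$ for the conjugate transpose and $|A|$ for the Frobenius norm. Let $\tau$ be an ordered list of $p$ distinct vertices and $S$ a set of other vertices. The partial spectral density matrix is

$$F=f_{\tau|S}=f_{\tau\tau}-f_{\tau S}f_{SS}^{-1}f_{S\tau},$$

with entries $f_{ab|S}$ and rows in the order $\tau$. We omit $S$ when it is empty.

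Every positive definite $F$ can be written uniquely as

$$F=(\mathrm{Id}-\Phi)^{-1}\mathrm{diag}(e^{x_a})\{(\mathrm{Id}-\Phi)^{-1}\}^* \tag{3}$$

with $\Phi$ strictly lower triangular. The *mechanism* of vertex $a$ consists of $x_a$ and the real and imaginary parts of $\Phi_{ab}$ for $b$ preceding $a$. Stacking the mechanisms gives a diffeomorphism $F\mapsto\eta(F)\in\mathbb R^{p^2}$.

Put $\ell(F,g)=\log\det g+\mathrm{tr}(Fg^{-1})$. In these coordinates, the Hessian $J(F)$ of $\ell(F,\cdot)$ at $g=F$ is the matrix of the quadratic form

$$\mathrm{tr}\{(F^{-1}dF)^2\}=\sum_a\left\{dx_a^2+2e^{-x_a}\,d\Phi_{a\cdot}F\,d\Phi_{a\cdot}^*\right\}. \tag{4}$$

To check (4), put $L=(\mathrm{Id}-\Phi)^{-1}\mathrm{diag}(e^{x_a/2})$. The Hermitian matrix $L^{-1}dF(L^{-1})^*$ has diagonal $(dx_a)$ and strictly lower part $\mathrm{diag}(e^{-x_a/2})\,d\Phi\,L$. Thus $J$ is block diagonal, with one block for each mechanism.

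Suppose we observe $\mathbf X_1,\dots,\mathbf X_n$. After discarding $O(\sqrt n)$ observations we may take $n=2m(m+1)$. Let

$$W(\lambda)=(2\pi n)^{-1/2}\sum_{t=1}^n\mathbf X_te^{-\mathrm it\lambda},\qquad \lambda_j=2\pi j/n.$$

For $l=1,\dots,m$, the block $((l-1)\pi/m,\ l\pi/m)$ contains $m$ of the $\lambda_j$, placed symmetrically about $\omega_l=(l-\frac12)\pi/m$. A bar with subscript $l$ denotes the average over these frequencies. With $I=WW^*$, put

$$\hat F_l=(\bar I_l)_{\tau|S},\qquad Y_l=\eta(\hat F_l).$$

For a truncation point $N$, regress each coordinate of $Y_1,\dots,Y_m$ by least squares on $\cos k\omega_l$, $0\le k\le N$. For the imaginary parts use $\sin k\omega_l$, $1\le k\le N$, instead. Let $\hat Y_{-l}(N)$ be the fitted value at $\omega_l$ when $Y_l$ is left out.

Divide the blocks into $K$ *bands* $\Lambda$ of consecutive blocks, whose sizes differ by at most one. Let $\hat J_\Lambda$ be $J$ evaluated at the average of the $\hat F_l$ in $\Lambda$. A *frame* is a real matrix $A$, block diagonal with one block for each mechanism, such that $A'A=\hat J_\Lambda$. Its rows $\alpha_u'$ are standardized linear coordinates, each belonging to one mechanism.

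Each row receives its own truncation point. Given $A$ and $N_1,\dots,N_{p^2}$, define $\hat g_{-l}$ by

$$\alpha_u'\,\eta(\hat g_{-l})=\alpha_u'\,\hat Y_{-l}(N_u),\qquad u=1,\dots,p^2. \tag{5}$$

The directed criterion is

$$\mathrm{CVLL}(\tau|S)=\sum_\Lambda\ \min_{A,N_1,\dots,N_{p^2}}\ m\sum_{l\in\Lambda}\ell(\hat F_l,\hat g_{-l}), \tag{6}$$

where the $N_u$ range over the integers in $[M,m/M]$. The integers $K$ and $M$ grow slowly with $n$ and do not depend on the system.

## 3 Asymptotic properties of the criterion

The *basic functions* of the system are

$$\theta_a(\lambda)=\log d_a(\lambda)=\sum_{k\ge0}\xi_a(k)\cos k\lambda\quad(a\in V),\qquad \theta_{ab}(\lambda)=H_{ab}(\lambda)\quad(b\to a).$$

We index them by $i$ and put $\xi_a(k)=0$ for $k<0$. The real coefficients $\xi_i(k)$ are drawn once and then held fixed. "Almost surely" refers to this draw, while $P$ and $o_p$ refer to the data given the coefficients.

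**A1** Given the coefficients, $\mathbf X_t$ is a zero mean stationary Gaussian process with spectral density (2), and $r$ is fixed. The $\psi_a$ are nonrandom transfer functions of real filters, infinitely differentiable and without zeros.

**A2** The $\xi_i(k)$ are independent with finite variances, and their means are $O(|k|^{-c})$ for every $c$. For every $q\ge2$, $E|\xi_i(k)-E\xi_i(k)|^q\le C_q\{\mathrm{var}\,\xi_i(k)\}^{q/2}$. For each $i$, at least one $\xi_i(k)$ has a distribution without atoms.

**A3** Put $v_i(k)=\mathrm{var}\,\xi_i(k)+\mathrm{var}\,\xi_i(-k)$. Either $v_i(k)\sim\sigma_i^2k^{-2s_i-1}$ with $\sigma_i>0$ and $1/2<s_i<\infty$, or $v_i(k)=O(k^{-c})$ for every $c$, in which case $s_i=\infty$. We call $s_i$ the *exponent* of $\theta_i$.

**A4** $K\to\infty$, $\log K=o(\log M)$ and $\log M=o(\log n)$.

**A5** For every edge $b\to a$, the *edge exponent* $\min(s_a,s_b,s_{ab})$ is finite.

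The exponents, the amplitudes and the laws of the coefficients are unknown. The assumptions allow white innovations with rough filters, and single-lag filters with rough innovations. They also cover any infinitely smooth system perturbed by independent rough terms of arbitrarily small amplitude. Gaussian coefficients with $s_i=3/2$ correspond to the spline model for log spectra in Wahba (1980).

Collect the $\theta_a$ and the real and imaginary parts of the $\theta_{ab}$ in a vector $\theta$. By (2), $F(\lambda)=f_{\tau|S}(\lambda)$ is a smooth function of $\lambda$ and $\theta(\lambda)$. Fix $s\in(1/2,\infty)$ such that $F$ involves only basic functions with exponent at least $s$, and put $\gamma=1/(2s+1)$. Let $Q_0$ be diagonal, with entry $\sigma_i^2/(4s)$ at the coordinates of $\theta_i$ if $s_i=s$, and zero otherwise. For smooth real functions $z,\tilde z$ of $(\lambda,\theta)$ put

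$$\langle z,\tilde z\rangle(\lambda)=(\nabla_\theta z)'Q_0(\nabla_\theta\tilde z)\big|_{\theta=\theta(\lambda)}.$$

**Definition 1** (complexity of an ordering). *Let $\Sigma(\lambda)$ be the matrix with entries $\langle\eta_u(F),\eta_v(F)\rangle$, and let $Q=J(F)^{1/2}\,\Sigma\,J(F)^{1/2}$. Let $Q_a$ be the diagonal block of $Q$ for the mechanism of $a$. The complexity of $\tau$ given $S$ is*

$$\kappa(\tau|S)=\frac1\pi\int_0^\pi\sum_{a\in\tau}\mathrm{tr}\{Q_a(\lambda)^\gamma\}\,d\lambda.$$

**Theorem 1.** *Assume A1–A4, and let $s$ be as above. Almost surely,*

$$\mathrm{CVLL}(\tau|S)=m\sum_{l=1}^m\ell(\hat F_l,\bar F_l)+\frac{c_s}{2}\,\kappa(\tau|S)\left(\frac n2\right)^\gamma+o_p(n^\gamma), \tag{7}$$

*where $c_s=(2s+1)(2s)^{-2s\gamma}$. The Kullback–Leibler loss $m\sum_l\{\ell(\bar F_l,\hat g_{-l})-\ell(\bar F_l,\bar F_l)\}$ of the minimizing fit equals the second term of (7) up to $o_p(n^\gamma)$.*

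The first term of (7) does not change when $\tau$ is reordered, so orderings are compared by their complexities. Call an ordering of $V$ *causal* if every vertex comes after its parents. Call a set *ancestral* if it contains the parents of all its members.

**Theorem 2.** *Under A1–A3 and A5, the following hold almost surely.*

*(i) Let $S$ be ancestral, let $a\notin S$ have all its parents in $S$, and let $b\ne a$ be a descendant of $a$. Let $s$ be the smallest exponent on the subgraph formed by $b$ and its ancestors outside $S$. Then*

$$\kappa(a,b|S)<\kappa(b,a|S).$$

*(ii) Suppose that $s=\min_is_i$ is finite and equals every edge exponent. Then the orderings of $V$ that minimize $\kappa$ are exactly the causal ones.*

Theorems 1 and 2(ii) give the following.

**Corollary 1.** *Under A1–A5 and the condition of Theorem 2(ii), almost surely*

$$\lim_{n\to\infty}P\big(\text{every ordering of }V\text{ that minimizes }\mathrm{CVLL}\text{ is causal}\big)=1.$$

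*For two series joined by an edge, that condition follows from A5.*

**Remark 1.** Separate bandwidths are essential. If (6) is restricted to $N_1=\dots=N_{p^2}$, the same proof gives (7) with the integrand of $\kappa$ replaced by $p^{2(1-\gamma)}(\mathrm{tr}\,Q)^\gamma$. This is the same for all orderings.

**Remark 2.** A5 cannot simply be dropped, whatever the method. Take $r=2$, standard normal coefficients at lag zero, and no other coefficients. Under either direction, $\mathbf X_t$ is white noise whose covariance matrix has a positive density on the real positive definite matrices. A rule that is almost surely consistent under $1\to2$ is then almost surely inconsistent under $2\to1$.

## 4 Examples

Let $r=2$ and $1\to2$. Write $\rho(\lambda)=|f_{12}|^2/(f_{11}f_{22})$ for the squared coherency, and put $h(w)=w^\gamma+(1-w)^\gamma$. Then $h(w)>1$ for $0<w<1$. Reversing the ordering rotates $Q$, as shown in the proof of Theorem 2, and makes $\langle\log f_{22},\log f_{22}\rangle$ its first diagonal entry.

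**Example 1** (rough cause). Suppose that only $\theta_1$ has the smallest exponent $s$, and put $q=\sigma_1^2/(4s)$. Then $Q$ has rank one and trace $q$, and $\langle\log f_{22},\log f_{22}\rangle=q\rho^2$. Hence

$$\kappa(1,2)=q^\gamma,\qquad\kappa(2,1)=\frac{q^\gamma}\pi\int_0^\pi h(\rho^2)\,d\lambda.$$

If $s=1$ and $\rho^2$ stays near $1/2$, the wrong direction multiplies the loss by about $2^{2/3}\approx1.59$.

For instance, let $Z_{t,2}=\xi Z_{t-1,1}+\varepsilon_{t,2}$, and let the cause be recorded two steps late. Then $X_{t,2}=\xi X_{t+1,1}+\varepsilon_{t,2}$, so the effect leads its cause in the data. The criterion still selects $1\to2$ asymptotically.

**Example 2** (rough noise). If only $\theta_2$ has the smallest exponent, the same formulas hold with $q=\sigma_2^2/(4s)$ and with $(1-\rho)^2$ in place of $\rho^2$. Here the effect has the rougher spectrum, whereas in Example 1 the cause has. The criterion therefore does not just rank the marginal spectra by smoothness.

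**Example 3** (rough filter). If only $H_{21}$ has the smallest exponent, $Q$ is $q(\lambda)=\sigma_{21}^2d_1/(2sd_2)$ times a projection of rank two. Also $\langle\log f_{22},\log f_{22}\rangle=2q\rho(1-\rho)$. Hence

$$\kappa(1,2)=\frac2\pi\int_0^\pi q^\gamma d\lambda,\qquad\kappa(2,1)=\frac1\pi\int_0^\pi q^\gamma\big[1+h\{2\rho(1-\rho)\}\big]d\lambda.$$

## 5 Application to directed graphical models

When the edge exponents differ, the roughest part of the system dominates (7) and may hide the rest. Comparing two series at a time removes this restriction. It also avoids a search over $r!$ orderings.

We first need a rule for the presence of dependence. Here a common bandwidth suffices, as in Matsuda, Yajima and Tong (2006). For $a<b$ outside $S$, take $\tau=(a,b)$ and $\bar N=\lfloor m/M\rfloor$. Let $\mathrm{CV}_1$ be $m\sum_l\ell(\hat F_l,\hat g_{-l})$ with $\eta(\hat g_{-l})=\hat Y_{-l}(\bar N)$. Let $\mathrm{CV}_0$ be the same sum after the two coordinates belonging to $\Phi$ are set to zero. We call $a$ and $b$ *linked given $S$* if $\mathrm{CV}_1<\mathrm{CV}_0$.

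**Step 0.** Put $S=\emptyset$ and start with an empty list.

**Step 1.** For distinct $a,b\notin S$, say that $b$ *beats* $a$ if they are linked given $S$ and $\mathrm{CVLL}(b,a|S)<\mathrm{CVLL}(a,b|S)$.

**Step 2.** Choose an unbeaten vertex outside $S$, or any vertex outside $S$ if all are beaten. Append it to the list and add it to $S$. Return to Step 1 unless $S=V$.

**Step 3.** Draw $b\to a$ if $b$ precedes $a$ in the list and they are linked given the other predecessors of $a$. Call the resulting graph $\hat D$.

**Theorem 3.** *Under A1–A5, almost surely*

$$\lim_{n\to\infty}P(\hat D=D)=1.$$

The procedure evaluates $O(r^3)$ bivariate criteria. It uses no penalty constant, significance level or estimate of the exponents.

## Discussion

Under A1–A5, prediction of left-out frequencies determines the causal graph, although Markov equivalent graphs describe the same spectra. The complexity $\kappa$ plays the part of the number of parameters. Unlike a count of free functions, it depends on the direction of the edges.

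The results are asymptotic, and we report no simulations. The gap in (7) has order $n^{1/(2s+1)}$, so very smooth systems can be expected to need long records. Feedback and hidden common causes are excluded. Theorem 1 does apply to a confounded pair, but we make no claim about the direction then selected. We also leave open whether Corollary 1 holds with unequal edge exponents.

## APPENDIX

### Proofs

We write $\|\cdot\|$ for the norm of $L^2[0,\pi]$, $\|\cdot\|_\infty$ for the supremum norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. For a periodic function $y$, the parts of its Fourier series with $|k|>N$ and $|k|\le N$ are $y_{>N}$ and $y_{\le N}$. A vector indexed by $l$ is identified with a step function on the blocks. A band $\Lambda$ is identified with an interval, of length $\pi w_\Lambda$ and midpoint $\lambda_\Lambda$. Thus $\sum_\Lambda w_\Lambda=1$ and $w_\Lambda\ge1/(2K)$ for large $n$.

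Fix coefficients outside the null set of Lemma 2. By Lemma 3 we may assume that the $W(\lambda_j)$, $0<j<n/2$, are independent complex normal vectors with covariances $f(\lambda_j)$. By Lemma 1, $\|\bar I_l-\bar f_l\|_q=O(m^{-1/2})$ for every $q$.

We replace $\bar I_l$ by $\bar f_l$ whenever $|\bar I_l-\bar f_l|>m^{-1/4}$. This preserves independence, and it changes probabilities and the moments of $\bar I_l$ by $O(n^{-c})$ for every $c$. Expectations of statistics below refer to these modified data.

Put $y(\lambda)=\eta(F(\lambda))$ and $y_l^0=\eta(\bar F_l)$. By Lemma 2(i), $f$ varies by $O(m^{-1/2})$ within a block. Second order Taylor expansions at $\bar f_l$ give, uniformly in $l$,

$$\|\hat F_l-\bar F_l\|_q+\|Y_l-y_l^0\|_q=O(m^{-1/2}), \tag{8}$$

$$|E\hat F_l-\bar F_l|+|EY_l-\bar y_l|+|y_l^0-\bar y_l|=O(m^{-1}), \tag{9}$$

$$m\,\mathrm{cov}(Y_l)=J(F(\omega_l))^{-1}+o(1). \tag{10}$$

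For (10), note that the derivative of $f\mapsto f_{\tau|S}$ is $\Delta\mapsto\Pi\Delta\Pi^*$, where $\Pi=(\mathrm{Id},\,-f_{\tau S}f_{SS}^{-1})$ acts on the components in $\tau$ and $S$, and $\Pi f\Pi^*=F$. To first order, $\hat F_l$ is therefore an average of $m$ independent matrices $\zeta\zeta^*$, with $\zeta$ complex normal with covariance $F(\omega_l)+o(1)$. For covariance $F$ and Hermitian $B$, we have $\mathrm{var}(\zeta^*B\zeta)=\mathrm{tr}(BFBF)$. This is the squared dual norm of $\Delta\mapsto\mathrm{tr}(B\Delta)$ for the form (4), which proves (10).

Finally, put

$$\beta_l(N)=E\hat Y_{-l}(N)-y_l^0,\qquad R_\Lambda(\alpha,N)=m\sum_{l\in\Lambda}\{\alpha'\beta_l(N)\}^2+Nw_\Lambda.$$

**Proof of Theorem 1.** By A4, $K=n^{o(1)}$. By Lemma 5, both assertions therefore follow from

$$\min_{A,N_1,\dots,N_{p^2}}\sum_uR_\Lambda(\alpha_u,N_u)=c_sw_\Lambda m^{2\gamma}\Big\{\sum_a\mathrm{tr}\,Q_a(\lambda_\Lambda)^\gamma+o(1)\Big\}, \tag{11}$$

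uniformly in $\Lambda$. Indeed, $Q$ is continuous and $m^2\sim n/2$, so summing (11) gives a Riemann sum for $\kappa$.

Put $q(\alpha)=\alpha'\Sigma(\lambda_\Lambda)\alpha$. Since $K^{1/2}M^{-1/4}\to0$, Lemmas 2(ii) and 4 give

$$\Big[m\sum_{l\in\Lambda}\{\alpha'\beta_l(N)\}^2\Big]^{1/2}=mw_\Lambda^{1/2}N^{-s}\{q(\alpha)^{1/2}+o(1)\}+O(1),$$

uniformly in $\Lambda$, $N$ and bounded $\alpha$. Squaring, we obtain

$$R_\Lambda(\alpha,N)=w_\Lambda\big[m^2N^{-2s}\{q(\alpha)+o(1)\}+N\big]+O(\log n).$$

For $q>0$, the minimum of $m^2qN^{-2s}+N$ over $N>0$ is $c_s(m^2q)^\gamma$, attained at $N=(2sm^2q)^\gamma$. For $q$ in a compact subset of $(0,\infty)$, this point eventually lies in $[M,m/M]$, because $0<2\gamma<1$. Use $q=q(\alpha)+\delta$ for an upper bound and $q=\max\{q(\alpha)-\delta,0\}$ for a lower bound, and let $\delta\downarrow0$. This gives, uniformly,

$$\min_NR_\Lambda(\alpha,N)=c_sw_\Lambda m^{2\gamma}\{q(\alpha)^\gamma+o(1)\}.$$

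The frames are the matrices $O\hat J_\Lambda^{1/2}$ with $O$ block diagonal and orthogonal, and $\hat J_\Lambda=J(F(\lambda_\Lambda))+o(1)$. Hence $q(\alpha_u)=\{OQ(\lambda_\Lambda)O'\}_{uu}+o(1)$.

For a positive semidefinite $B$ and a unit vector $e$, Jensen's inequality gives

$$(e'Be)^\gamma\ge e'B^\gamma e,\quad\text{with equality if and only if }e\text{ is an eigenvector of }B. \tag{12}$$

Applying (12) in each block shows that the minimum of $\sum_u\{(OQO')_{uu}\}^\gamma$ over $O$ is $\sum_a\mathrm{tr}\,Q_a^\gamma$. This proves (11). ∎

**Proof of Theorem 2.** *Reduction to block diagonality.* The linear map $J^{1/2}d\eta$ is an isometry from the Hermitian matrices, with the form (4), onto $\mathbb R^{p^2}$. So reordering $\tau$ changes $Q$ by an orthogonal similarity and leaves $\mathrm{tr}\,Q^\gamma$ unchanged. Apply (12), with $B=Q$, to an orthonormal basis made of eigenvectors of the blocks $Q_a$. This gives

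$$\sum_a\mathrm{tr}\,Q_a^\gamma\ge\mathrm{tr}\,Q^\gamma,\quad\text{with equality if and only if }Q\text{ is block diagonal}. \tag{13}$$

Both sides are continuous in $\lambda$, and $Q$ is block diagonal exactly when $\Sigma$ is. It suffices to show that $\Sigma$ is block diagonal at every $\lambda$ for the right orderings, and is not block diagonal at $\lambda=1$ for the wrong ones.

*The right orderings.* In a causal ordering of $V$, uniqueness in (3) gives

$$x_a=\theta_a+\log|\psi_a|^2,\qquad\Phi_{ab}=\psi_aH_{ab}/\psi_b. \tag{14}$$

Different mechanisms involve different basic functions, so $\Sigma$ is block diagonal.

If $S$ is ancestral, then for $c,c'\notin S$,

$$f_{cc'|S}=\psi_c\bar\psi_{c'}\sum_{k\notin S}T_{ck}d_k\bar T_{c'k}, \tag{15}$$

where the bars denote complex conjugates. Here $T_{ck}$ is the sum, over directed paths from $k$ to $c$, of the products of the transfer functions along the path.

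In the setting of (i), $f_{(a,b)|S}$ thus involves only the subgraph named there. That subgraph contains an edge, so $s<\infty$ by A5. In the ordering $(a,b)$, the first mechanism is $\theta_a+\log|\psi_a|^2$. The second consists of $\psi_bT_{ba}/\psi_a$ and $\log(|\psi_b|^2e)$, where

$$e=\sum_{k\notin S,\,k\ne a}|T_{bk}|^2d_k>0.$$

It does not involve $\theta_a$, so $\Sigma$ is again block diagonal.

*Two unequal brackets.* In the setting of (i), put

$$z_a=\log f_{aa|S},\qquad z_b=\log f_{bb|S},\qquad\rho=\frac{|f_{ab|S}|^2}{f_{aa|S}f_{bb|S}}.$$

We claim that almost surely

$$\rho>0\quad\text{and}\quad\langle z_a,z_a\rangle\ne\langle z_b,z_b\rangle\qquad\text{at }\lambda=1. \tag{16}$$

These quantities do not depend on $\Psi$, so take $\Psi=\mathrm{Id}$. By A2, and because $\cos k\ne0$ for integers $k$, the values $\theta_i(1)$ are independent and have no atoms. A nonzero polynomial in such variables is almost surely nonzero, by induction on the number of variables. Hence $T_{bc}(1)\ne0$ whenever $c$ is $b$ or an ancestor of $b$. In particular $t=|T_{ba}|^2>0$ and $\rho>0$.

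Suppose first that $s_a=s$, so that $q=\langle z_a,z_a\rangle=\sigma_a^2/(4s)>0$. Since $f_{bb|S}=td_a+e$,

$$f_{bb|S}^2\{\langle z_b,z_b\rangle-q\}=\langle t,t\rangle d_a^2+2\{\langle t,e\rangle-qte\}d_a+\langle e,e\rangle-qe^2.$$

The coefficients on the right do not involve $\theta_a$. If $\langle t,t\rangle=0$, then $\langle t,e\rangle=0$ and the linear coefficient is $-2qte\ne0$. So the right side is a nonzero polynomial in $d_a(1)$, and (16) follows by conditioning on the other basic functions.

Suppose next that $s_a>s$, so that $\langle z_a,z_a\rangle=0$. Some basic function on the subgraph has exponent $s$, and it suffices to show that $f_{bb|S}$ has nonzero gradient with respect to it. For a vertex $c$, the derivative is $|T_{bc}|^2d_c>0$. For an edge $c\to c'$, the identity $dT=T\,dH\,T$ gives the differential

$$2\,\mathrm{Re}\,(T_{bc'}\,dH_{c'c}\,f_{cb|S}).$$

By (15), $f_{cb|S}$ is affine in $d_c$ with slope $\bar T_{bc}\ne0$, so it is almost surely nonzero. This proves (16).

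*The wrong orderings.* By (15), $\partial z_b/\partial\theta_a=\rho$. Since $z_a=\theta_a+\log|\psi_a|^2$, we have

$$\langle z_a,z_b\rangle=\rho\langle z_a,z_a\rangle. \tag{17}$$

Now consider the ordering $(b,a)$ given $S$, or an ordering of $V$ in which $S$ is the set of predecessors of $b$. In either case $z_b$ is the coordinate $x_b$. By (3), $f_{aa|S}=t'e^{x_b}+e'$, where $t'=|f_{ab|S}/f_{bb|S}|^2$ and $e'$ are functions of the mechanisms after $b$. Thus $z_a$ involves the mechanism of $b$ only through $x_b$, and $\partial z_a/\partial x_b=\rho$.

If $\Sigma(1)$ were block diagonal, the chain rule would give $\langle z_a,z_b\rangle=\rho\langle z_b,z_b\rangle$ at $\lambda=1$. This contradicts (16) and (17), and proves (i).

For (ii), take a noncausal ordering. Let $b$ be its first vertex with a parent that does not precede it, and let $S$ be the set of predecessors of $b$. Then $S$ is ancestral, and $b$ has an ancestor $a\notin S$ with all its parents in $S$. The subgraph in (i) contains an edge, so its smallest exponent is $\min_is_i$. The preceding argument shows that $\Sigma(1)$ is not block diagonal. ∎

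**Proof of Theorem 3.** We first show, for any $S$, that with probability tending to one $a$ and $b$ are linked given $S$ exactly when $f_{ab|S}\not\equiv0$.

Suppose that $f_{ab|S}\equiv0$. Then the two coordinates of $y_l^0$ belonging to $\Phi$ vanish. For $p=2$ the matrix $J$ is diagonal, so we can apply Lemma 5 with the diagonal frame $\hat J_\Lambda^{1/2}$. By Lemma 4 with $s=s_0$,

$$m\sum_l|\beta_l(\bar N)|^2=O(m^2\bar N^{-2s_0}+1)=o(\bar N),$$

because $\bar N=m^{1-o(1)}$ and $s_0>1/2$. The expansion of $\mathrm{CV}_1$ has four terms and that of $\mathrm{CV}_0$ has two, each contributing $\bar N/2+o_p(\bar N)$. Hence $\mathrm{CV}_1-\mathrm{CV}_0=\bar N+o_p(\bar N)$.

Suppose instead that $f_{ab|S}\not\equiv0$. Both $\hat F_l$ and $\hat Y_{-l}(\bar N)$ are uniformly consistent, by Lemma 5. So $m^{-2}(\mathrm{CV}_0-\mathrm{CV}_1)$ tends in probability to

$$\frac1\pi\int_0^\pi\{\ell(F,F^0)-\ell(F,F)\}\,d\lambda,$$

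where $F^0$ is the diagonal factor in (3). This is positive because $F\not\equiv F^0$.

Next let $S$ be ancestral, and call a vertex outside $S$ a *source* if all its parents lie in $S$. There are finitely many triples $(a,b,S)$, so with probability tending to one the following hold for every ancestral $S$, every source $a$ and every other $b\notin S$.

- If $b$ is not a descendant of $a$, then $f_{ab|S}\equiv0$ by (15), and the two are not linked.
- If $b$ is a descendant of $a$, they are linked by (16), and $a$ beats $b$ by Theorems 1 and 2(i).

Every other vertex outside $S$ descends from a source. So the unbeaten vertices are exactly the sources, and by induction Step 2 produces a causal ordering.

In Step 3, let $S$ be the set of predecessors of $a$ other than $b$. By (14), $f_{ab|S}=(\psi_aH_{ab}/\psi_b)f_{bb|S}$. Almost surely this is not identically zero exactly when $b\to a$. ∎

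### Lemmas

**Lemma 1.** *Let $\zeta_k$ be independent centred random vectors of fixed dimension, with $\|\zeta_k\|_{2q}\le t_k$ for some $q\ge2$. For nonrandom vectors $a_k$ and matrices $B_{kl}$,*

$$\Big\|\sum_ka_k'\zeta_k\Big\|_q^2\le C_q\sum_k|a_k|^2t_k^2,\qquad\Big\|\sum_{k,l}(\zeta_k'B_{kl}\zeta_l-E\zeta_k'B_{kl}\zeta_l)\Big\|_q^2\le C_q\sum_{k,l}|B_{kl}|^2t_k^2t_l^2.$$

*Proof.* The scalar case is due to Whittle (1960). For martingale differences $\Delta_k$, the inequalities of Burkholder and Minkowski give $\|\sum\Delta_k\|_q^2\le C_q\sum\|\Delta_k\|_q^2$. Apply this once to the linear form and to the diagonal terms, and twice to each of the sums over $k<l$ and $k>l$. ∎

**Lemma 2.** *Under A1–A4 the following hold almost surely.*

*(i) $\theta$ is Hölder continuous of some order $s_0\in(1/2,1)$.*

*(ii) With $s$ as in Theorem 1, $\|y_{>N}\|=O(N^{-s})$. Moreover, uniformly in the bands and in $N\ge M$,*

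$$\frac{N^{2s}}{\pi w_\Lambda}\int_\Lambda y_{>N}y_{>N}'\,d\lambda=\Sigma(\lambda_\Lambda)+o(1).$$

*Proof.* Expectations in this proof refer to the coefficients. By A2, A3 and the Borel–Cantelli lemma, for every finite $s\le s_i$ and every $\epsilon>0$,

$$|\xi_i(k)|=O(|k|^{-s-1/2+\epsilon}). \tag{18}$$

So the Fourier series converge absolutely. By Lemma 1, $\|\theta(\lambda)-\theta(\mu)\|_q=O(|\lambda-\mu|^c)$ for every $q$ and every $c<\min(1,\min_is_i)$. Kolmogorov's continuity theorem gives (i).

For (ii), delete from $\theta$ the basic functions with exponent below $s$. We first treat $\theta$ itself. Its mean has tails smaller than every power of $N$ and can be ignored.

For a fixed vector $e$, the integral $G(t)=\int_0^t(e'\theta_{>N})^2d\lambda$ is a quadratic form in the coefficients, whose matrix has bounded operator norm. The variances involved have maximum $O(N^{-2s-1})$ and sum $O(N^{-2s})$. Lemma 1 gives

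$$\|G(t)-EG(t)\|_q=O(N^{-2s-1/2}).$$

Apply the Borel–Cantelli lemma on the grid $t=\pi j/N$. Since $G$ is monotone and $EG$ changes by $O(N^{-2s-1})$ between grid points, $\sup_t|G(t)-EG(t)|=O(N^{-2s-1/4})$ almost surely.

The entries of $E\theta_{>N}\theta_{>N}'$ vanish between different basic functions. The diagonal entries are $\sum_{k>N}v_i(k)\cos^2k\lambda$ or $\sum_{k>N}v_i(k)\sin^2k\lambda$. The remaining entries have the form $\sum_{k>N}\tilde v_i(k)\sin k\lambda\cos k\lambda$ with $|\tilde v_i|\le v_i$. Integration and polarization give, uniformly over intervals $\Lambda\subset[0,\pi]$ of length $|\Lambda|$,

$$N^{2s}\int_\Lambda\theta_{>N}\theta_{>N}'\,d\lambda=|\Lambda|\{Q_0+o(1)\}+O(N^{-1/4}). \tag{19}$$

We pass from $\theta$ to $y$ by an elementary form of the paralinearization of Bony (1981). Write $y(\lambda)=\varphi(\lambda,\theta(\lambda))$ with $\varphi$ smooth. For small $\delta>0$ put

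$$L=N^{1-\delta},\quad L_1=N^{1-\delta/2},\quad\varphi_0=\varphi(\cdot,\theta_{\le L}),\quad\varphi_1=\partial_\theta\varphi(\cdot,\theta_{\le L}).$$

The $j$th derivatives in $\lambda$ of $\theta_{\le L}$, $\varphi_0$ and $\varphi_1$ are $O(L^j)$. So the parts of $\varphi_0$ and $\varphi_1$ beyond $L_1$ are uniformly smaller than every power of $N$, and we may treat both as trigonometric polynomials of degree at most $L_1$. Taylor's formula and (18) give

$$\|y-\varphi_0-\varphi_1\theta_{>L}\|=O(\|\theta_{>L}\|_\infty\|\theta_{>L}\|)=O(L^{1/2-2s+2\epsilon}).$$

Multiplication by $\varphi_1$ shifts frequencies by at most $L_1$. Hence $(\varphi_1\theta_{>L})_{>N}-\varphi_1\theta_{>N}$ involves only the coefficients of $\theta$ with $\big||k|-N\big|\le L_1$. By (18) its norm is $O(N^{-s-\delta/4+\epsilon})$. Also $\|\varphi_1-\partial_\theta\varphi(\cdot,\theta)\|_\infty=O(L^{1/2-s+\epsilon})$.

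Since $s>1/2$, we can choose $\delta$ and then $\epsilon$ so small that

$$\|y_{>N}-\partial_\theta\varphi(\cdot,\theta)\,\theta_{>N}\|=O(N^{-s-c})\quad\text{for some }c>0. \tag{20}$$

The function $\partial_\theta\varphi(\cdot,\theta)$ is uniformly continuous, the bands shrink, and $1/w_\Lambda=N^{o(1)}$ uniformly in $N\ge M$ by A4. So (19) and (20) prove (ii). ∎

The next lemma is a multivariate form of one direction of the contiguity theorem of Choudhuri, Ghosal and Roy (2004).

**Lemma 3.** *Let $f$ be positive definite and Hölder continuous of order above $1/2$, with autocovariances $\Gamma(k)$. Let $P^0$ be the zero mean Gaussian law of $\mathbf X_1,\dots,\mathbf X_n$ with autocovariances $\sum_j\Gamma(k+jn)$. Under $P^0$, the $W(\lambda_j)$, $0<j<n/2$, are independent complex normal with covariances $f(\lambda_j)$. If $P^0(B_n)\to0$, then $P(B_n)\to0$.*

*Proof.* The first assertion is the diagonalization of a block circulant matrix. For the second, choose $c>1/2$ with $\sum_k|k|^{2c}|\Gamma(k)|^2<\infty$. For $|k|<n$, the Cauchy–Schwarz inequality gives

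$$\Big|\sum_{j\ne0}\Gamma(k+jn)\Big|^2\le C(n-|k|)^{-2c}\sum_{j\ne0}|k+jn|^{2c}|\Gamma(k+jn)|^2.$$

Multiply by $n-|k|$ and sum over $k$. This shows that the two covariance matrices differ by $O(1)$ in Frobenius norm. Their eigenvalues lie in a fixed compact subset of $(0,\infty)$, so the Kullback–Leibler divergence of $P$ from $P^0$ is at most a constant $C'$. The entropy inequality now gives $P(B_n)\le(C'+\log2)/\log\{1/P^0(B_n)\}$. ∎

**Lemma 4.** *Suppose that $\|y_{>N}\|=O(N^{-s})$ for some $s>1/2$. By Lemma 2(i), this always holds with $s=s_0$. Then, uniformly in $M\le N\le m/M$,*

$$\max_l|\beta_l(N)|\to0,\qquad\|\beta(N)+y_{>N}\|=O(N^{-s}M^{-1/4}+m^{-1}).$$

*Proof.* Work with one coordinate, and let $\mathsf P$ be the projection matrix of its regression. With $D_N(x)=1+2\sum_{k=1}^N\cos kx$,

$$\mathsf P_{ll'}=\frac{D_N(\omega_l-\omega_{l'})\pm D_N(\omega_l+\omega_{l'})}{2m},\qquad\hat Y_{-l}=\frac{\sum_{l'\ne l}\mathsf P_{ll'}Y_{l'}}{1-\mathsf P_{ll}}, \tag{21}$$

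where the sign is plus for cosines and minus for sines. In particular $\mathsf P_{ll}=O(N/m)=O(1/M)$. By (9),

$$\beta_l=-\frac{\{(\mathrm{Id}-\mathsf P)\bar y\}_l}{1-\mathsf P_{ll}}$$

up to an error that is $O(m^{-1})$ in $L^2$, and hence $O(m^{-1/2})$ in supremum norm.

Block averaging sends $\cos k\lambda$ to $(\cos k\omega_l)_l$ times a factor of modulus at most one. For every $k$, this vector is zero or, up to sign, a member of the orthogonal discrete cosine basis. The same holds for sines. So $\mathrm{Id}-\mathsf P$ either keeps or removes each Fourier term of $y$. It removes those with $k\le N$ and keeps those with $N<k<m$.

It follows that $\|(\mathrm{Id}-\mathsf P)\bar y\|_\infty$ is at most the sum of the moduli of the coefficients of $y_{>N}$. This sum is $O(N^{1/2-s})$, by the Cauchy–Schwarz inequality on dyadic ranges. The first assertion follows.

For the second, split $y_{>N}$ at $N_1=\lfloor NM^{1/2}\rfloor<m$. The lower part is kept by $\mathrm{Id}-\mathsf P$. It differs from its block averages, in $L^2$, by at most $\pi/m$ times the norm of its derivative. This is $O(N_1N^{-s}/m)=O(N^{-s}M^{-1/2})$.

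For a trigonometric polynomial of degree $L$, at most $1+2L/n$ frequencies agree modulo $n$. So its block averages have norm at most $C(1+L/n)^{1/2}$ times its own. Summing over dyadic ranges, the upper part and its block averages both have norm $O(N_1^{-s})=O(N^{-s}M^{-1/4})$. Finally, the factor $(1-\mathsf P_{ll})^{-1}$ contributes $O(N^{-s}/M)$. ∎

The last lemma follows the method of Li (1987).

**Lemma 5.** *For every $\epsilon>0$, with probability tending to one, $\max_{l,N}|\hat Y_{-l}(N)-y_l^0|=o(1)$ and*

$$m\sum_{l\in\Lambda}\{\ell(\hat F_l,\hat g_{-l})-\ell(\hat F_l,\bar F_l)\}=\{\tfrac12+o(1)\}\sum_uR_\Lambda(\alpha_u,N_u)+O(n^\epsilon), \tag{22}$$

*uniformly over bands, frames and truncation points. The same holds with $\bar F_l$ in place of $\hat F_l$ on the left. If the right side of (5) is replaced by $\alpha_u'y_l^0$ for some $u$, then (22) holds with those terms omitted.*

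*Proof.* Put $\nu_l=\hat Y_{-l}(N)-E\hat Y_{-l}(N)$. By (21), each coordinate of $\nu$ is a linear transform of the independent variables $Y_l-EY_l$. Its matrix has zero diagonal, bounded operator norm, and rows of squared norm $O(N/m)$. By (8) and Lemma 1, $\max_{l,N}|\nu_l|\to0$ in probability. With Lemma 4 this gives the first assertion.

*Expansion.* Frames and their inverses are uniformly bounded. So $\Delta_l=\eta(\hat g_{-l})-y_l^0$ tends to zero uniformly. Also $\hat F_l-\bar F_l\to0$ and $\hat J_\Lambda-J(\bar F_l)\to0$ uniformly in $l\in\Lambda$. Taylor's formula gives

$$\ell(\hat F_l,\hat g_{-l})-\ell(\hat F_l,\bar F_l)=U_l'\Delta_l+\{\tfrac12+o(1)\}|A\Delta_l|^2, \tag{23}$$

where $U_l$ is a bounded nonrandom linear function of $\hat F_l-\bar F_l$. The $u$th entry of $A\Delta_l$ is $\alpha_u'(\beta_l+\nu_l)$, evaluated at $N=N_u$.

*Mean of the noise term.* Put $\delta=N^{-1/2}$ and let $\omega_l\in[\delta,\pi-\delta]$. In (21), use $|D_N(x)|\le1/|\sin(x/2)|$. The terms with argument $\omega_l+\omega_{l'}$, and those with $|\omega_l-\omega_{l'}|>\delta$, have sum of squares $O\{1/(m\delta)\}=o(N/m)$. The omitted diagonal term has square $O(N^2/m^2)=o(N/m)$.

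Over a full period of $2m$ points, the squares of $D_N/(2m)$ sum to $(2N+1)/(2m)$. Hence (10) gives

$$E\nu_l\nu_l'=Nm^{-2}\{J(F(\omega_l))^{-1}+o(1)\}.$$

The other $l$ form a fraction $O(K\delta)=o(1)$ of any band, and for them $E\nu_l\nu_l'=O(Nm^{-2})$. Since $A\hat J_\Lambda^{-1}A'=\mathrm{Id}$, we obtain

$$m\sum_{l\in\Lambda}\alpha_u'(E\nu_l\nu_l')\alpha_u=Nw_\Lambda\{1+o(1)\}. \tag{24}$$

*Fluctuations.* Put $\tilde U_l=U_l-EU_l$, and let all sums run over $l\in\Lambda$. Fix $\Lambda$, $N$ and $\epsilon'>0$. By (8), Lemma 1 and Markov's inequality, outside an event of probability $O(n^{-c})$ for every $c$,

$$m\Big|\sum\tilde U_l\,\alpha'\beta_l\Big|+m\Big|\sum\nu_l\,\alpha'\beta_l\Big|\le n^{\epsilon'}\Big\{m\sum(\alpha'\beta_l)^2\Big\}^{1/2}\quad\text{for all }\alpha, \tag{25}$$

$$m\Big|\sum\tilde U_l\nu_l'\Big|+m\Big|\sum(\nu_l\nu_l'-E\nu_l\nu_l')\Big|\le n^{\epsilon'}N^{1/2}. \tag{26}$$

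For (25), apply the linear bound to each of the $p^2$ eigenvectors of the nonrandom matrix $\sum\beta_l\beta_l'$, and expand $\alpha$ in them. In (26), both quadratic forms have coefficient matrices of Frobenius norm $O(N^{1/2})$. The first has mean zero because $\nu_l$ does not involve block $l$.

There are at most $n$ pairs $(\Lambda,N)$, so these bounds hold for all of them at once with probability tending to one. As (25) holds for every $\alpha$, the frame may depend on the data.

*Conclusion.* Put $R=\sum_uR_\Lambda(\alpha_u,N_u)$, so that $N_u\le2KR$. By (24)–(26),

$$m\sum|A\Delta_l|^2=R\{1+o(1)\}+O\{n^{\epsilon'}(KR)^{1/2}\},\qquad m\sum\tilde U_l'\Delta_l=O\{n^{\epsilon'}(KR)^{1/2}\}.$$

By (9), $EU_l=O(1/m)$, so $m\sum(EU_l)'\Delta_l=O\{(m\sum|\Delta_l|^2)^{1/2}\}$. Finally,

$$n^{\epsilon'}(KR)^{1/2}\le n^{-\epsilon'}R+Kn^{3\epsilon'}.$$

Summing (23) and taking $\epsilon'=\epsilon/4$ proves (22). The two variants follow in the same way, with $U_l=0$ in the first and with the corresponding entries of $A\Delta_l$ equal to zero in the second. ∎
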